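# A SHORT PROOF OF THE STRONG LAWS FOR THE BOUNDARY OF CLUMPS IN A MULTITYPE BOOLEAN MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Polzehl defined the dimension of the clump boundary in a multitype Boolean model through the area of a tube of width $\varepsilon$ around the grains visible at resolution $\varepsilon$, and gave two strong laws for that area. We prove both from one second-moment calculation and Doob's inequality, without blocking, large deviations or higher moments. As in the original, the grains are scaled copies of a uniformly bounded random set whose $\delta$-neighbourhood adds area $O(\delta)$. The intensity of grains of scale at least $s$ is $s^{-D+o(1)}$, with $1<D<2$, and the sharper law assumes a regularly varying density of scales with a light tail. For grains of zero area we make explicit a local finiteness condition, without which the dimension law is false. The argument also applies to the discrete disc model in the critical case $D=1$.

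*Key words and phrases.* Boolean model, dimension, martingale, parallel set, Poisson process, vacancy.

## 1. Introduction

A Boolean model with grains at all small scales can place infinitely many grains in every open set and still leave a positive area uncovered. Hermann and Ohser (1993) used such models to describe rust. The roughness of the resulting pattern can be measured by discarding the grains of scale less than a multiple of $\varepsilon$ and recording the area $A(\varepsilon)$ of a tube of width $\varepsilon$ around what remains.

Hall and Polzehl (1996) made this precise in two theorems. The first identifies the limit of $\log A(\varepsilon)/\log\varepsilon$, and so defines a dimension. The second identifies the limit of $A(\varepsilon)/EA(\varepsilon)$ when the density of scales is regularly varying. Their proof of the second theorem splits the grains at an intermediate scale, bounds two remainders by large deviation estimates, divides the window into four classes of conditionally independent squares, and uses moments of arbitrarily high order. Further estimates control the oscillation of $A$ between the points of a sequence. The first theorem is then deduced by comparison with models having more or fewer grains. That step needs care, since a new grain can cover part of the tube as well as add to it. The published proofs are outlines, with details referred to a report [Hall and Polzehl (1994)] that we have not seen. We know of no other proof.

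In this paper we derive both theorems from a single limit law, under the conditions stated in Section 2. The idea is to let the resolution $s$ and the tube width $\delta$ vary separately. The tube area is the difference of two vacancies, one for the visible grains and one for the same grains enlarged by $\delta$. When each vacancy is divided by the probability that a point is vacant, the difference becomes a martingale in $s$. For $s$ at least of order $\delta$, an explicit formula shows that its second moment is $O(\delta^2)$. This is negligible beside the square of the mean tube area at resolution $\delta$. Doob's inequality then deals with all resolutions at once, and monotonicity in $\delta$ deals with all widths.

Section 2 describes the models and states the results. The proofs are given in full in Section 3.

The tools are classical. Normalized vacancy is the standard martingale of random covering; see Kahane (1987) and, for Poisson cut-outs, Shmerkin and Suomala (2018). Computing second moments from two-point vacancy probabilities is the method of Hall (1988). Hug, Last, Pawlas and Weil (2014) use second-order empty space functions in a similar way. Lemma 3.1 is a case of an inequality of Kneser (1951); see also Stachó (1976) and Rataj and Winter (2010). Passing from a sequence of widths to all widths is a familiar device, which Hall and Polzehl also use. Our contribution is the maximal estimate in Lemma 3.2, and the observation that it suffices.

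## 2. Multitype Boolean models and strong laws

### 2.1. The discrete disc model

The motivating example superposes independent Boolean models indexed by $i\ge1$. The $i$th consists of discs of radius $C_2\alpha^i$ whose centres have intensity $C_1\beta^i$, where
$$\alpha<1<\beta,\qquad \alpha\beta\ge1,\qquad \alpha^2\beta<1 .$$
The discs then have finite total area, but infinite total perimeter, per unit area of the plane. The dimension is $D=-\log\beta/\log\alpha\in[1,2)$. We return to this example after Theorem 2.3.

### 2.2. General models

Write $\|K\|$ for the area of a planar set $K$. Let $K^\delta$ be the set of points at distance at most $\delta$ from $K$, and put $K_\delta=K^\delta\setminus K$. If $K$ is nonempty and compact, then $K_\delta$ contains an open half-disc of radius $\delta$ centred at a rightmost point of $K$. Hence
$$\|K_\delta\|\ge\delta^2. \tag{2.1}$$

Let $S$ be a random set that is not almost surely empty. We assume that for some constant $C$, with probability 1,
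$$S\text{ lies in a disc of radius }C,\quad\text{and}\quad \|S_\delta\|\le C\delta\ \text{ for }0<\delta\le1. \tag{2.2}$$
Hall and Polzehl write the last bound for all $\delta>0$, but (2.1) shows that only small $\delta$ can be meant. By (2.2), replacing $S$ by its closure changes no area, so we take $S$ to be compact.

Let $\nu$ be a measure on $(0,\infty)$ whose cumulative intensity $\lambda(s)=\nu[s,\infty)$ is finite for each $s>0$. Integrals $\int_s^\infty$ include the point $s$. The model is a Poisson process $\mathcal P$ of triples $(x,r,\mathcal S)$, with $x\in\mathbb R^2$, having intensity
$$\mu=dx\,\nu(dr)\,P(S\in d\mathcal S).$$
Each triple gives a *grain* $x+r\mathcal S$ of *scale* $r$.

Fix $b>0$ and a nonempty bounded open set $\mathcal R$. Let $A(\varepsilon)$ be the area of the set of points of $\mathcal R$ that lie within distance $\varepsilon$ of some grain of scale at least $b\varepsilon$, but in no such grain. Let $\pi$ be the proportion of $\mathcal R$ covered by no grain of any scale. With the convention $0\cdot\infty=0$,
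$$p=E\pi=\exp\Big\{-E\|S\|\int r^2\,\nu(dr)\Big\}.$$

The next two theorems are those of Hall and Polzehl (1996), with the same numbering. Their growth condition in the first is equivalent to
$$\lim_{s\to0}\frac{\log\lambda(s)}{\log(1/s)}=D\qquad\text{for some }1<D<2. \tag{2.3}$$

**THEOREM 2.1.** *Assume (2.2) and (2.3). If $E\|S\|=0$, assume also that, with probability 1, each bounded set meets only finitely many grains of scale at least 1. Then, almost surely on the event $\{\pi>0\}$,*
$$\lim_{\varepsilon\to0}\frac{\log A(\varepsilon)}{\log\varepsilon}=2-D .$$

The proviso for grains of zero area is not written in the original statement, but it loses nothing. We show at the end of Section 3 that whenever it fails, so does the conclusion.

**THEOREM 2.2.** *Assume (2.2), and let $\nu(dr)=r^{-a}f(r)\,dr$ with $2<a<3$. Suppose that $f\ge0$ is slowly varying at 0, is bounded on $(r,\infty)$ for each $r>0$, and is $O(r^{a-6})$ as $r\to\infty$. Put*
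$$C_0=p\,\|\mathcal R\|\int_b^\infty E\|S_{1/t}\|\,t^{2-a}\,dt .$$
*Then, as $\varepsilon\to0$, we have $EA(\varepsilon)\sim C_0\,\varepsilon^{3-a}f(\varepsilon)$, and $A(\varepsilon)/EA(\varepsilon)\to\pi/p$ with probability 1.*

Both follow from a result that needs no regularity of $\nu$. Define
$$m(\varepsilon)=\int_{b\varepsilon}^\infty E\|(rS)_\varepsilon\|\,\nu(dr).$$

**THEOREM 2.3.** *Assume (2.2), that $\int r^2\,\nu(dr)<\infty$, and that $\varepsilon|\log\varepsilon|=O\{m(\varepsilon)\}$ as $\varepsilon\to0$. Then $EA(\varepsilon)\sim p\|\mathcal R\|\,m(\varepsilon)$, and $A(\varepsilon)/EA(\varepsilon)\to\pi/p$ with probability 1.*

In the discrete disc model, $\nu$ has mass $C_1\beta^i$ at $\alpha^i$. Thus $\int r^2\,\nu(dr)<\infty$ and
$$m(\varepsilon)\asymp\varepsilon\sum_{i:\,\alpha^i\ge b\varepsilon}(\alpha\beta)^i .$$
The right-hand side is of order $\varepsilon^{2-D}$ if $\alpha\beta>1$, and of order $\varepsilon|\log\varepsilon|$ if $\alpha\beta=1$. Theorem 2.3 therefore applies in both cases. Neither case is covered by Theorem 2.2, and the second, where $D=1$, also lies outside Theorem 2.1.

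## 3. Proofs of Theorems 2.1–2.3

We prove Theorem 2.3 first. The other two theorems then need little more than an estimate of $m(\varepsilon)$.

For $s>0$ and $\delta\ge0$ put
$$G_y(s,\delta)=\{(x,r,\mathcal S):\ r\ge s,\ y\in x+(r\mathcal S)^\delta\}.$$
Let $W(s,\delta)$ be the area of the set of $y\in\mathcal R$ for which $G_y(s,\delta)$ contains no point of $\mathcal P$. Integrating over $x$ gives $\mu\{G_y(s,\delta)\}=\ell(s)+m(s,\delta)$, where
$$\ell(s)=\int_s^\infty E\|rS\|\,\nu(dr),\qquad m(s,\delta)=\int_s^\infty E\|(rS)_\delta\|\,\nu(dr).$$
Put $A(s,\delta)=W(s,0)-W(s,\delta)$. Then $A(\varepsilon)=A(b\varepsilon,\varepsilon)$ and $m(\varepsilon)=m(b\varepsilon,\varepsilon)$. Both $A(s,\delta)$ and $m(s,\delta)$ are nondecreasing in $\delta$.

Since $\|(rS)_\delta\|=r^2\|S_{\delta/r}\|$, condition (2.2) provides a constant $B$, depending only on $b$ and $C$, such that with probability 1
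$$\|(rS)_\delta\|\le Br\delta\qquad\text{whenever }r\ge b\delta/3. \tag{3.1}$$
(When $1<\delta/r\le3/b$, use the boundedness of $S$.) If $\int r^2\,\nu(dr)<\infty$, it follows that $\ell(s)+m(s,\delta)$ is bounded uniformly over $s\ge b\delta/3$. For such $s$ define
$$X(s,\delta)=e^{\ell(s)}W(s,0)-e^{\ell(s)+m(s,\delta)}W(s,\delta).$$
Rearranging,
$$A(s,\delta)=\{1-e^{-m(s,\delta)}\}\,W(s,0)+e^{-\ell(s)-m(s,\delta)}X(s,\delta). \tag{3.2}$$
The first term on the right gives the limit. Lemma 3.2 will show that the second is negligible.

**LEMMA 3.1** (Kneser). *If $K$ is compact, $\delta>0$ and $t\ge1$, then $\|K_{t\delta}\|\le t^2\|K_\delta\|$.*

PROOF. We include the standard argument. For $y\in K_{t\delta}$ choose a nearest point $y^*\in K$, and put $\phi(y)=y^*+t^{-1}(y-y^*)$. Then $y^*$ is also a nearest point to $\phi(y)$, so $\phi(y)\in K_\delta$.

Adding the inequalities $|y-y^*|^2\le|y-z^*|^2$ and $|z-z^*|^2\le|z-y^*|^2$ gives $(y^*-z^*)\cdot(y-z)\ge0$. Hence
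$$\{\phi(y)-\phi(z)\}\cdot(y-z)\ge t^{-1}|y-z|^2,$$
and so $|y-z|\le t|\phi(y)-\phi(z)|$. Thus $K_{t\delta}$ is the image of a subset of $K_\delta$ under a $t$-Lipschitz map. Such a map multiplies outer area by at most $t^2$. □

**LEMMA 3.2.** *Assume (2.2) and $\int r^2\,\nu(dr)<\infty$. There is a constant $B'$ such that, for all $\delta>0$,*
$$E\sup_{s>b\delta/3}X(s,\delta)^2\le B'\delta^2 .$$

PROOF. For a set $G$ with $\mu(G)<\infty$, put $Z(G)=e^{\mu(G)}I(\mathcal P\cap G=\emptyset)$. Since $P(\mathcal P\cap G=\emptyset)=e^{-\mu(G)}$,
$$EZ(G)=1,\qquad E\{Z(G)Z(G')\}=e^{\mu(G\cap G')}. \tag{3.3}$$
In this notation
$$X(s,\delta)=\int_{\mathcal R}\xi_y\,dy,\qquad \xi_y=Z\{G_y(s,0)\}-Z\{G_y(s,\delta)\}.$$

*The second moment.* Fix $s\ge b\delta/3$, and write $\ell=\ell(s)$ and $m=m(s,\delta)$. Put $F_y=G_y(s,0)$ and $H_y=G_y(s,\delta)\setminus F_y$. The set $G_y(s,\delta)\cap G_z(s,\delta)$ has measure at most $\ell+m$, and splits into four parts with measures
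$$k=\mu(F_y\cap F_z),\quad u=\mu(H_y\cap F_z),\quad v=\mu(F_y\cap H_z),\quad w=\mu(H_y\cap H_z).$$
By (3.3) and the inequality $e^x-1\le xe^x$,
$$\begin{aligned}
E(\xi_y\xi_z)&=e^k-e^{k+u}-e^{k+v}+e^{k+u+v+w}\\
&=e^k\{(e^u-1)(e^v-1)+e^{u+v}(e^w-1)\}\\
&\le e^{\ell+m}(uv+w).
\end{aligned}\tag{3.4}$$

Let $\kappa$ be the measure on compact sets given by $\kappa(\cdot)=\int_s^\infty P(rS\in\cdot)\,\nu(dr)$. Integrating over the position of the grain gives $u=U(y-z)$, $v=U(z-y)$ and $w=V(y-z)$, where
$$U(h)=\int\|K_\delta\cap(K+h)\|\,\kappa(dK),\qquad V(h)=\int\|K_\delta\cap(K_\delta+h)\|\,\kappa(dK).$$
Put $\sigma^2=\int\|K_\delta\|^2\,\kappa(dK)$. For measurable sets $L$ and $L'$, Fubini's theorem gives $\int\|L\cap(L'+h)\|\,dh=\|L\|\,\|L'\|$. Therefore $\int V=\sigma^2$.

Likewise, the function $h\mapsto\|K_\delta\cap(K+h)\|$ has integral $\|K_\delta\|\,\|K\|$. It is bounded by $\|K_\delta\|$, so its $L^2$ norm is at most $\|K_\delta\|\,\|K\|^{1/2}$. By Minkowski's integral inequality and the Cauchy–Schwarz inequality,
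$$\int U(h)U(-h)\,dh\le\int U^2\le\Big\{\int\|K_\delta\|\,\|K\|^{1/2}\,\kappa(dK)\Big\}^2\le\sigma^2\ell .$$
Integrating (3.4) over $y,z\in\mathcal R$ now yields
$$EX(s,\delta)^2\le\|\mathcal R\|\,e^{\ell+m}(1+\ell)\,\sigma^2. \tag{3.5}$$
Here $\ell+m$ is uniformly bounded, and $\sigma^2\le B^2\delta^2\int r^2\,\nu(dr)$ by (3.1). So the right-hand side is at most a constant multiple of $\delta^2$.

*The supremum.* If $s'<s$ and $d\in\{0,\delta\}$, then
$$Z\{G_y(s',d)\}=Z\{G_y(s,d)\}\;Z\{G_y(s',d)\setminus G_y(s,d)\}.$$
The last factor has mean 1 and is independent of the grains of scale at least $s$. Integrating over $y$ shows that $X(s,\delta)$ is a martingale as $s$ decreases.

It is also left-continuous in $s$. Indeed, $\ell(s)$ and $m(s,\delta)$ are left-continuous. Moreover, by (2.2) and $\int r^2\,\nu(dr)<\infty$, only finitely many grains above any positive scale come within distance $\delta$ of $\mathcal R$. The supremum may therefore be taken over rational $s$. Doob's $L^2$ inequality gives
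$$E\sup_{s>b\delta/3}X(s,\delta)^2\le4\,EX(b\delta/3,\delta)^2,$$
and (3.5) completes the proof. □

**PROOF OF THEOREM 2.3.** By (3.1), $m(\varepsilon)\le B\int\varepsilon r\,I(r\ge b\varepsilon)\,\nu(dr)$. The integrand is at most $r^2/b$, so $m(\varepsilon)\to0$ by dominated convergence. As $s\downarrow0$, monotone convergence gives $e^{-\ell(s)}\to p>0$ and $W(s,0)\to\pi\|\mathcal R\|$. Hence
$$EA(\varepsilon)=\|\mathcal R\|\,e^{-\ell(b\varepsilon)}\{1-e^{-m(\varepsilon)}\}\sim p\|\mathcal R\|\,m(\varepsilon).$$
It remains to show that $A(\varepsilon)/m(\varepsilon)\to\pi\|\mathcal R\|$ with probability 1.

Put $\delta_n=\exp(-n^{2/3})$ and $t_n=\delta_n/\delta_{n+1}$, so that $1<t_n<3$ and $t_n\to1$. Let $X_n=\sup_{s>b\delta_n/3}|X(s,\delta_n)|$. By Lemma 3.2,
$$E\sum_{n\ge1}\Big(\frac{X_n}{\delta_n|\log\delta_n|}\Big)^2\le B'\sum_{n\ge1}n^{-4/3}<\infty .$$
Thus $X_n=o(\delta_n|\log\delta_n|)$ with probability 1. We work on this event.

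Given small $\varepsilon$, choose $n$ with $\delta_{n+1}<\varepsilon\le\delta_n$, and let $j$ be $n$ or $n+1$. Then $b\varepsilon>b\delta_j/3$, and $\delta_j\sim\varepsilon$ as $\varepsilon\to0$. Consequently
$$|X(b\varepsilon,\delta_j)|\le X_j=o(\varepsilon|\log\varepsilon|)=o\{m(\varepsilon)\}.$$
By monotonicity and Lemma 3.1,
$$m(\varepsilon)\le m(b\varepsilon,\delta_n)\le t_n^2\,m(b\varepsilon,\delta_{n+1})\le t_n^2\,m(\varepsilon),$$
so $m(b\varepsilon,\delta_j)\sim m(\varepsilon)$. Substituting in (3.2), we find that $A(b\varepsilon,\delta_j)/m(\varepsilon)\to\pi\|\mathcal R\|$ for both choices of $j$. Since
$$A(b\varepsilon,\delta_{n+1})\le A(\varepsilon)\le A(b\varepsilon,\delta_n),$$
the theorem follows. □

**PROOF OF THEOREM 2.2.** Fix $0<\eta<\min(a-2,\,3-a)$. Potter's theorem for slowly varying functions [Bingham, Goldie and Teugels (1987), Theorem 1.5.6] provides $r_0>0$ such that
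$$f(y)/f(x)\le2\max\{(y/x)^\eta,(x/y)^\eta\}\qquad\text{for }0<x,y\le r_0. \tag{3.6}$$
In particular, $f(r)=O(r^{-\eta})$ and $r^\eta=O\{f(r)\}$ as $r\to0$. The first bound, with the assumptions on $f$ away from 0, gives $\int r^2\,\nu(dr)<\infty$. The second gives $\varepsilon|\log\varepsilon|=o\{\varepsilon^{3-a}f(\varepsilon)\}$.

By (3.1), scales above $r_0$ contribute $O(\varepsilon)$ to $m(\varepsilon)$. Substituting $r=\varepsilon t$ in the rest,
$$m(\varepsilon)=\varepsilon^{3-a}f(\varepsilon)\int_b^{r_0/\varepsilon}E\|S_{1/t}\|\,t^{2-a}\,\frac{f(\varepsilon t)}{f(\varepsilon)}\,dt+O(\varepsilon).$$
By (3.1) and (3.6), the integrand is at most a constant multiple of $t^{1-a+\eta}$, which is integrable on $[b,\infty)$. Also $f(\varepsilon t)/f(\varepsilon)\to1$ for each $t$. The integral therefore converges to $C_0/(p\|\mathcal R\|)$, which is positive by (2.1). Hence
$$p\|\mathcal R\|\,m(\varepsilon)\sim C_0\,\varepsilon^{3-a}f(\varepsilon),$$
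and Theorem 2.3 gives both assertions. □

**PROOF OF THEOREM 2.1.** Suppose first that $\int_1^\infty r^2\,\nu(dr)<\infty$. For $D<q\le2$, condition (2.3) gives
$$\int_{(0,1)}r^q\,\nu(dr)\le\int_0^1qs^{q-1}\lambda(s)\,ds<\infty,$$
so that $\int r^q\,\nu(dr)<\infty$. When $r\ge b\varepsilon$ we have $r\varepsilon\le b^{1-q}\varepsilon^{2-q}r^q$. Thus, by (2.1) and (3.1),
$$P(S\ne\emptyset)\,\varepsilon^2\lambda(b\varepsilon)\le m(\varepsilon)\le Bb^{1-q}\,\varepsilon^{2-q}\int r^q\,\nu(dr).$$
Since $q$ may be taken arbitrarily close to $D$, it follows that $\log m(\varepsilon)/\log\varepsilon\to2-D$. As $2-D<1$, Theorem 2.3 applies. It shows that $\log A(\varepsilon)=\log m(\varepsilon)+O(1)$ almost surely on $\{\pi>0\}$, which proves the result in this case.

Now suppose that $\int_1^\infty r^2\,\nu(dr)=\infty$. If $E\|S\|>0$, then $p=0$, so $\pi=0$ almost surely and there is nothing to prove.

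If $E\|S\|=0$, delete the grains of scale at least 1, and let $A'(\varepsilon)$ be the new tube area. The new model satisfies (2.3) and has $\pi=1$. By the first case, $A'(\varepsilon)=\varepsilon^{2-D+o(1)}$ almost surely. The deleted grains have zero area, and only finitely many of them come within distance 1 of $\mathcal R$. By (2.2),
$$A'(\varepsilon)\le A(\varepsilon)\le A'(\varepsilon)+O(\varepsilon)$$
almost surely. Since $2-D<1$, the result follows. □

**REMARK.** Suppose that $E\|S\|=0$ and that the proviso in Theorem 2.1 fails. Then $\int_1^\infty E\|(rS)^\rho\|\,\nu(dr)=\infty$ for some $\rho\ge1$. By Lemma 3.1, the same holds with $\rho$ replaced by any $\varepsilon\in(0,1]$. So for each small $\varepsilon$, any given point almost surely lies within distance $\varepsilon$ of a grain of scale at least 1, and in no grain. Hence $\pi=1$ and $A(\varepsilon)=\|\mathcal R\|$ almost surely, and the conclusion of Theorem 2.1 is false.
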